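# Pan-Private Online Community Detection for Censored Block Models: Sharp Thresholds and Optimal Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online community detection in the censored block model (CBM) when the server may suffer a data breach. Signed edges arrive one at a time, and the server's memory, together with its outputs, must be edge differentially private. We find the exact first-order cost of this requirement for privacy budgets $1\ll\epsilon\ll\log n$. Let $\zeta$ be the sign-flip probability, $\lambda=1-2\zeta$, and $a\log n$ the average degree. Weak recovery has a sharp threshold at $a=1/\lambda^2$, whereas constant degree suffices under central privacy. Exact recovery has a sharp threshold at
$$a=\frac1{\lambda^2}+\frac1{(\sqrt{1-\zeta}-\sqrt\zeta)^2},$$
which is 50% to 100% above the non-private threshold. We also determine the optimal delays for detecting the emergence of communities and for detecting and identifying a reassignment. The algorithms store $O(n)$ numbers. The converses allow unlimited memory and computation, and follow from a sharp bound on how fast a private state can gain information.

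## I. Introduction

Community detection asks for a hidden partition of the nodes of a network. In the CBM, each observed edge reports whether its endpoints belong to the same community, and the report is wrong with probability $\zeta$. A constant average degree is enough to beat random guessing [2]. At average degree $a\log n$, the threshold for recovering every label is $a(\sqrt{1-\zeta}-\sqrt\zeta)^2=1$ [3], [4].

Seif, Xie, Goldsmith and Poor [1] introduced the private online version of this problem, in which a server must notice a change in the communities and estimate the new labels. They treat both central and local edge differential privacy (DP), because even a trustworthy server can be breached. Their central procedures store raw graphs and give no protection against a breach. Their local procedure gives that protection, but its recovery guarantee needs $\epsilon=\Omega(\log n)$. They ask whether better mechanisms can narrow the gap.

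We determine what protection against a breach costs. This threat is formalized by *pan-privacy* [5]: the server sees each edge as it arrives, but its state must be private against one intrusion at an arbitrary time. Our findings are as follows.

1. A constant budget suffices for recovery at logarithmic degree, so the server can protect its memory without perturbing the whole adjacency matrix.
2. Every pan-private algorithm must spend an average degree of $(1-o(1))(\log n)/\lambda^2$ before its estimate correlates with the labels. This cost *adds* to the classical exact recovery threshold, and it persists for every $\epsilon=o(\log n)$.
3. When the average run length is polynomial in $n$, noticing that communities have emerged takes half as long as finding them.

The converses share one idea. An edge informs the server mainly by correlating the labels of its two endpoints. A private state cannot reveal which pair was just observed, so it must discard that correlation. Only the effect on the two individual labels survives, and this effect is proportional to what the state already knew. Information can therefore grow at most exponentially, and we identify the rate.

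*a) Related Works:* Centrally private community recovery is studied in [6]–[9], and node privacy in [10]. Private change detection is studied in [11], [12], and for locally private networks in [13]. These works do not address a server that sees raw edges but must keep its memory private.

Amin, Joseph and Mao [14] separated pan-privacy from central and local privacy for uniformity testing. The closest converse to ours is the hybrid argument of Cheu and Ullman [15], which bounds the distinguishing advantage by a quantity linear in the number of samples. For our model it gives $\Omega(n/(\lambda\epsilon))$ samples when $\epsilon\le1$. This is the central order in $n$, so it does not show the separation proved here. To our knowledge, no sharp recovery threshold or first-order optimal delay was known for pan-private community detection. Geometric growth of information is known for matrix–vector query algorithms [16]. Here the form of the algorithm is unrestricted.

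We borrow several tools. Noise is added at both ends of a counter as in [5], [14]. Our search is a noisy power method [17], weighted like the linear estimators for broadcasting on trees [18], and a private majority vote follows as in [7]. The converses use pinning [19], [20], the resampling idea behind tracing attacks [21], and Lai's change of measure [22].

*b) Notation:* Logarithms are natural. The parameter $\zeta\in(0,1/2)$ is fixed and known, and $n\to\infty$. Put
$$\lambda=1-2\zeta,\qquad \kappa=(\sqrt{1-\zeta}-\sqrt\zeta)^2=1-\sqrt{1-\lambda^2},\qquad \epsilon_\zeta=\log\frac{1-\zeta}{\zeta}\ge2\lambda .$$
The KL divergence of a sign with mean $u$ from a uniform sign is $\varphi(u)=\sum_{k\ge1}u^{2k}/(2k(2k-1))$. Thus
$$u^2/2\le\varphi(u)\le u^2,\qquad \varphi(\lambda u)\le\lambda^2\varphi(u).\tag{1}$$
The overlap of $x\in\{\pm1\}^n$ with the true labels $\sigma$ is $\rho(x)=\langle x,\sigma\rangle/n$. The map $\mathrm{clip}_B$ truncates each coordinate to $[-B,B]$, and $\psi=\frac12\mathrm{clip}_1$. The Laplace law with scale $s$ is $\mathrm{Lap}(s)$. Constants denoted by $C$ do not depend on $n$.

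## II. Problem Setup

### A. Data Model

We use the edge-by-edge form of the CBM. An observation is $X=(i,j,y)$, where $(i,j)$ is a uniform ordered pair of distinct nodes and $y\in\{\pm1\}$. Under $P_\sigma$,
$$\Pr(y\mid i,j)=\tfrac12(1+\lambda y\sigma_i\sigma_j).$$
Under the structureless law $U$, the sign $y$ is uniform. Observations are independent given the labels. A run of $\frac a2n\log n$ observations corresponds to one graph of [1] with edge probability $a\log n/n$.

From an unknown change-point $\nu$ onward, the observations follow $P_\sigma$ with $\sigma$ unknown. We consider two pre-change regimes.

* **Reassignment.** As in [1], the earlier observations follow $P_{\sigma^{\rm pre}}$ with $\sigma^{\rm pre}$ known. We take $\sigma^{\rm pre}$ uniform. The products $\sigma_v\sigma_v^{\rm pre}$ are i.i.d., independent of $\sigma^{\rm pre}$, with mean $n^{-\beta}$ for some $\beta\in(0,\infty]$. The *recovery problem* is the case $\nu=1$. For $\beta=\infty$ it is ordinary recovery without side information.
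* **Emergence.** The earlier observations follow $U$, and $\sigma$ is arbitrary.

An estimator achieves *weak recovery* if $\liminf\mathbb E\rho(\hat\sigma)^2>0$, *almost exact recovery* if $|\rho(\hat\sigma)|\to1$ in probability, and *exact recovery* if $\Pr(\hat\sigma=\pm\sigma)\to1$.

The average run length of an alarm time $\tau$ is $\mathbb E_\infty\tau$, its mean when no change occurs. For emergence we use the worst-case average detection delay
$$\mathsf{WADD}(\tau)=\sup_{\sigma,\nu}\ \operatorname{ess\,sup}\ \mathbb E_{\nu,\sigma}[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],$$
where $\mathcal F_t$ is generated by the observations and the algorithm's states up to time $t$.

### B. Pan-Privacy for Graphs

An online algorithm starts from a state $S_0$, which consists of its own randomness and, when available, $\sigma^{\rm pre}$. It computes $S_t$ from $(S_{t-1},X_t)$ and fresh randomness in one atomic step. Neither the size of the state nor the computation is restricted.

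**Definition 1 (Edge pan-privacy [5], [14]).** An algorithm is $(\epsilon,\delta)$-pan-private if, for every $t$, the view $V_t=(S_t,\text{all outputs})$ satisfies
$$\Pr(V_t\in E\mid\mathbf x)\le e^\epsilon\Pr(V_t\in E\mid\mathbf x')+\delta$$
for every event $E$ and all streams $\mathbf x,\mathbf x'$ that differ in one observation. We omit $\delta$ when it is zero.

Privacy must hold for all streams, whether or not they follow the model. In the converses we assume, without loss of generality, that the state records the outputs made so far.

## III. Proposed Method: Pan-Private Power Iteration

Table I previews the results. The central entries are justified in Remark IV.2.

**Table I.** Observations needed, to first order, for $1\ll\epsilon\ll\log n$, $\beta=\infty$, and average run length $\gamma\in[n^2,e^n]$.

| Task | Central DP | Pan-privacy |
|---|---|---|
| Detecting emergence | $O(n)$ | $\frac{n}{4\lambda^2}\log(n\log\gamma)$ |
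| Weak recovery | $O(n)$ | $\frac1{2\lambda^2}\,n\log n$ |
| Exact recovery | $\frac1{2\kappa}\,n\log n$ | $\left(\frac1{2\lambda^2}+\frac1{2\kappa}\right)n\log n$ |

### A. Privacy Mechanism

The stream is consumed in disjoint blocks. A block uses a vector-valued function $h$ with $\|h(X)-h(X')\|_1\le\Delta$ for all $X,X'$. An accumulator is initialized with i.i.d. $\mathrm{Lap}(\Delta/\epsilon)$ coordinates, and $h(X_t)$ is added at each step. At the end, fresh noise of the same law is added in place and the result is released.

We use two kinds of block, each of length $m$.

* $\mathsf{Vote}(z,m)$, for $z\in[-B,B]^n$, uses $h(i,j,y)=y(z_j\mathbf e_i+z_i\mathbf e_j)$ and $\Delta=4B$. For a sign vector $x$, we write $\mathsf{Boost}(x,m)=\mathrm{sign}(\mathsf{Vote}(x,m))$, taking $B=1$.
* $\mathsf{Score}(x,m)$, for a sign vector $x$, uses $h(i,j,y)=yx_ix_j$ and $\Delta=2$, and divides the release by $m$.

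**Lemma III.1.** Suppose that the outputs, and each block's function and length, depend on the data only through releases already made. Then the algorithm is $\epsilon$-pan-private.

### B. Recovery Procedure

Let $m_0=\lceil n/\log n\rceil$ and $m_1=\lceil n\sqrt{\log n}\rceil$. The constants $q,L,B,\rho_0$ are chosen in Lemma C.1.

$\mathsf{Epoch}(x)$ sets $z=x$ and repeats the following update $L$ times:
$$z\leftarrow\mathrm{clip}_B\big(z+\lambda\,\mathsf{Vote}(z,\lceil qn/(2\lambda^2)\rceil)\big).$$
It returns independent signs $x'_v$ with means $\psi(z_v)$.

$\mathsf{Search}(x,\rho_*)$ computes $\mathsf{Score}(x,m_0)$ and returns $x$ if the score is at least $\lambda\rho_*^2/2$. Otherwise it sets $x\leftarrow\mathsf{Epoch}(x)$ and repeats.

**Algorithm 1 (Recovery).**
1. Set $x\leftarrow\mathsf{Search}(\sigma^{\rm pre},\rho_0)$.
2. Set $x\leftarrow\mathsf{Boost}(x,m_1)$. For almost exact recovery, output $x$.
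3. For exact recovery, apply $\mathsf{Boost}$ to $x$ on all remaining observations and output the result.

### C. Detection Procedure

Fix $\eta\in(0,1)$. Define $\lambda'\in(0,\lambda)$ by $\varphi(\lambda')=\varphi(\lambda)/(1+\eta)$, and put
$$r=\lceil1/\eta\rceil,\qquad m_2=\Big\lceil\frac{(1+\eta)\log\gamma}{r\varphi(\lambda')}\Big\rceil .$$

**Algorithm 2 (Detection of emergence).** Start from any sign vector $x$.

If $\log\gamma\le n/\log^2n$, run $\mathsf{Search}(x,\rho_*)$ with $\rho_*^4=8\log(2\gamma)/(\lambda^2m_0)$, and raise the alarm when it returns. Otherwise proceed as follows.
1. Set $x\leftarrow\mathsf{Search}(x,\rho_0)$.
2. Repeat $r$ times: set $x\leftarrow\mathsf{Boost}(x,m_1)$ and check that $\mathsf{Score}(x,m_2)\ge\lambda'$. Return to step 1 as soon as a check fails.
3. Raise the alarm.

Both algorithms are $\epsilon$-pan-private by Lemma III.1. They store $O(n)$ numbers and use $O(1)$ amortized operations per observation.

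## IV. Theoretical Analysis

We state the recovery conditions first, then the delay results, and finally the information bound behind the converses. The appendices contain the proofs.

### A. Conditions for Community Recovery

In this subsection the algorithm solves the recovery problem from $\lfloor\frac a2n\log n\rfloor$ observations. Put $\alpha=\min\{1,2\beta\}$.

**Theorem IV.1 (Sufficient conditions).** For each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. If $\epsilon\ge C_\eta\epsilon_\zeta$, then Algorithm 1 achieves almost exact recovery for $a>(1+\eta)\alpha/\lambda^2$, and exact recovery for
$$a>(1+\eta)\frac{\alpha}{\lambda^2}+\frac1\kappa .$$

**Theorem IV.2 (Necessary conditions).** Suppose $e^\epsilon+n^2\delta\le n^{c+o(1)}$ with $c\in[0,1)$, and put $\alpha_c=\min\{1-c,2\beta\}$. For every $(\epsilon,\delta)$-pan-private algorithm:

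1. if $a<\alpha_c/\lambda^2$, then $\mathbb E\rho(\hat\sigma)^2\to0$;
2. if $a<\alpha_c/\lambda^2+1/\kappa$, then $\Pr(\hat\sigma=\pm\sigma)\to0$.

Hence, when $\epsilon\to\infty$ arbitrarily slowly, $\epsilon=o(\log n)$ and $\delta\le n^{-2}$, the sharp thresholds are
$$a_{\rm weak}=\frac{\min\{1,2\beta\}}{\lambda^2},\qquad a_{\rm exact}=\frac{\min\{1,2\beta\}}{\lambda^2}+\frac1\kappa.\tag{2}$$
At $a_{\rm weak}$ the achievable overlap jumps from zero to one.

*Remark IV.1 (Size of the cost).* Let $\beta=\infty$. The ratio of $a_{\rm exact}$ to the non-private threshold is $1+1/(1+\sqrt{1-\lambda^2})$, which lies between $3/2$ and $2$. At $\zeta=0.1$, the value simulated in [1], the threshold moves from $2.5$ to $4.0625$. For any fixed $\epsilon>0$, the two theorems place it at $(3+o(1))/\lambda^2$ as $\zeta\to1/2$, against $(2+o(1))/\lambda^2$ without privacy. Even $\epsilon=c\log n$ with $c<1$ cannot restore the non-private threshold.

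*Remark IV.2 (Comparison with central DP).* A curator who may store edges can apply the exponential mechanism [23] to the score $\sum_ty_tx_{i_t}x_{j_t}$ on $O(n(\lambda^{-2}+(\lambda\epsilon)^{-1}))$ observations. Hoeffding's inequality and a union bound over $x$ give $|\rho(x)|\ge1/2$ with high probability. Using this step in place of $\mathsf{Search}$ gives exact recovery for $a>1/\kappa$ when $\epsilon\ge4\epsilon_\zeta$. Alternating it with a $\mathsf{Score}$ block of length $O(\log\gamma)$ gives delay $O(n+\log\gamma)$. The extra costs in Table I are therefore due to protecting the memory.

For small budgets we determine the order of the threshold.

**Theorem IV.3 (Arbitrary budget).** Fix $\epsilon>0$, let $\beta=\infty$, and put $a_0=\lambda^{-2}+(\lambda\epsilon)^{-1}$. No $\epsilon$-pan-private algorithm achieves weak recovery if $a<a_0/6$. Algorithm 1 achieves almost exact recovery if $a>Ca_0$, where $C$ is a universal constant.

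### B. Guarantees on Average Run Length and Detection Delay

Define
$$d(n,\gamma)=\frac{n}{4\lambda^2}\log\big(n\min\{n,\log\gamma\}\big)+\frac{\log\gamma}{\varphi(\lambda)} .$$
The second term is the classical delay when $\sigma$ is known. The first is the time a private state needs to learn enough about $\sigma$.

**Theorem IV.4 (Optimal delay for emergence).** Let $\gamma=\gamma_n\ge n^2$.

1. For $\eta\in(0,1)$ and $\epsilon\ge C_\eta\epsilon_\zeta$, Algorithm 2 satisfies $\mathbb E_\infty\tau\ge\gamma$ for large $n$, and
$$\mathsf{WADD}(\tau)\le\big((1+\eta)^4+o(1)\big)\,d(n,\gamma).$$
2. If $\epsilon=o(\log n)$, every $\epsilon$-pan-private detector with $\mathbb E_\infty\tau\ge\gamma$ satisfies
$$\mathsf{WADD}(\tau)\ge(1-o(1))\,d(n,\gamma).$$

In particular, the optimal delay is $(1+o(1))\,d(n,\gamma)$ for $1\ll\epsilon\ll\log n$.

We next treat the joint detection and estimation task of [1]. In the reassignment model, call a delay $d$ *achievable* if some $\epsilon$-pan-private procedure has $\mathbb E_\infty\tau\ge\gamma$, outputs $\hat\sigma$ at time $\tau$, and satisfies
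$$\inf_\nu{\Pr}_\nu(\tau<\nu+d,\ \hat\sigma=\pm\sigma\mid\tau\ge\nu)\to1 .$$

**Theorem IV.5 (Joint detection and recovery).** Let $1\ll\epsilon\ll\log n$ and $\gamma\le e^n$. The delay $\frac a2n\log n$ is achievable if $a>a_{\rm exact}$, and is not achievable if $a<a_{\rm exact}$.

### C. Converse: How Fast Can a Private State Learn?

Let $\sigma$ be uniform. Given $\sigma$, let the observations be i.i.d. with law $P_\sigma$ and independent of $S_0$. Say that an algorithm has *leakage at most* $\Lambda\ge1$ if, for every $t$ and every randomized map $\hat e$,
$$\Pr\big(\hat e(S_t,\sigma)=(i_t,j_t)\big)\le\frac{\Lambda}{n(n-1)}.\tag{3}$$
This only requires that an intruder be unable to guess the most recent pair.

**Theorem IV.6 (Growth of information).** Every $(\epsilon,\delta)$-pan-private algorithm has leakage at most $e^\epsilon+n^2\delta$. For every algorithm with leakage at most $\Lambda$, the information $I_t=I(\sigma;S_t)$ satisfies
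$$I_t\le C\,(I_0+\Lambda\log^3n)\,e^{2\lambda^2t/n}\qquad\text{for all }t,$$
where $C$ depends only on $\lambda$.

The budget appears only in the prefactor, which explains why the thresholds are the same throughout $1\ll\epsilon\ll\log n$. Theorem IV.1 shows that the rate $2\lambda^2$ cannot be lowered.

## V. Conclusion and Discussion

Protecting a server's memory against one breach changes the fundamental limits of online community detection. It multiplies the data needed for weak recovery by order $\log n$, and it raises the exact recovery threshold by $1/(1-2\zeta)^2$. A power iteration with $O(n)$ memory attains these limits.

Three questions remain open. The first is the exact constant for a fixed pair $(\epsilon,\zeta)$. We obtain it within a factor $1+\eta$ when $\epsilon\ge C_\eta\epsilon_\zeta$, and otherwise only the order of the weak recovery threshold. The second is whether Theorem IV.2 is tight at $\epsilon=c\log n$. The third is the tradeoff when a window of raw edges may be retained, which our converses do not cover.

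## Appendix A. Fundamentals of the Converse Analysis

Throughout the appendices, $n$ is sufficiently large.

### A. Ancillary Lemmas

**Lemma A.1 (Pinning).** Let $\sigma$ be uniform and let $Z$ be jointly distributed with it. Let $v_1,\dots,v_n$ be an independent uniform ordering of the nodes, on which all informations are conditioned. Put $u(k)=I(\sigma_{v_{k+1}};Z,\sigma_{v_1},\dots,\sigma_{v_k})$. Then
$$u(k+1)-u(k)=I(\sigma_{v_{k+1}};\sigma_{v_{k+2}}\mid Z,\sigma_{v_1},\dots,\sigma_{v_k}),\qquad u(k)\le\frac{I(\sigma;Z)}{n-k}.$$

*Proof.* The identity follows from the chain rule and the exchangeability of $v_{k+1}$ and $v_{k+2}$. Hence $u$ is nondecreasing. The labels are independent, so $\sum_{k=0}^{n-1}u(k)=I(\sigma;Z)$, which gives the bound. ∎

**Lemma A.2.** For a law $\pi$ on $\{\pm1\}^n$, let $M_{ij}=\mathbb E_\pi\sigma_i\sigma_j$ for $i\ne j$ and $M_{ii}=0$. Then $\|M\|_F\le8(\mathsf{KL}(\pi\|\mathrm{unif})+1)$.

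*Proof.* Assume $M\neq0$ and let $Y=\sigma^TM\sigma/\|M\|_F$. Under the uniform law, $\|Y\|_2=\sqrt2$. Hypercontractivity [24, Ch. 9] gives $\|Y\|_k\le(k-1)\|Y\|_2$ for quadratic polynomials and $k\ge2$. Hence $\mathbb Ee^{|Y|/8}\le\sum_{k\ge0}(\sqrt2e/8)^k\le2$. The Donsker–Varadhan inequality now gives $\|M\|_F/8=\mathbb E_\pi Y/8\le\mathsf{KL}(\pi\|\mathrm{unif})+\log2$. ∎

### B. One Update of the State

Fix $t$ and write $S=S_{t-1}$, $S'=S_t$ and $X=X_t=(i,j,y)$. Let $\pi$, $\pi^X$ and $\pi'$ be the posteriors of $\sigma$ given $S$, $(S,X)$ and $S'$, respectively. Then $\pi^X(\sigma)\propto\pi(\sigma)(1+\lambda y\sigma_i\sigma_j)$, and
$$I_t-I_{t-1}=\mathbb E\log\frac{\pi'(\sigma)}{\pi(\sigma)}.\tag{4}$$

Let $R=\lceil n/\log n\rceil$. For the analysis only, draw $k$ uniformly from $\{0,\dots,R-1\}$, and then a uniform $k$-subset $K$ of $[n]\setminus\{i,j\}$. Let $O$ be the set of nodes outside $K\cup\{i,j\}$. Informations involving $i,j,K$ are conditioned on $(i,j,K)$. This triple is independent of $(\sigma,S)$. Given $(S,X,S',K)$, the labels have law $\pi^X$.

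Let $u_t$ be the function of Lemma A.1 for $Z=S_t$, and put
$$J_t=\frac{u_t(R)-u_t(0)}R\le\frac{2I_t\log n}{n^2}.\tag{5}$$

We use two auxiliary laws.

*The decoupled law $Q$* makes $(i,j,K)$ independent of $(\sigma,S')$ and keeps both marginals. The true law of these variables has density $n(n-1)\Pr(i,j\mid S',\sigma)\le n^2$ with respect to $Q$. Apply (3) to a guess sampled from $\Pr(i,j\mid S',\sigma)$. This shows that the density has second moment at most $\Lambda$ under $Q$. By Cauchy–Schwarz, every function $F$ of these variables satisfies
$$\mathbb EF\le\sqrt{\Lambda\,\mathbb E_QF^2}.\tag{6}$$

*The resampled law*, with expectation $\mathbb E^\circ$, keeps the law of $(\sigma,S)$, draws $X$ independently from $U$, and updates the state as usual. The true law has density $1+\lambda y\sigma_i\sigma_j\ge1-\lambda$ with respect to it. Under the resampled law, $\sigma$ has law $\pi$ given $(S,X,S',K)$.

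**Proposition A.3.** If the leakage is at most $\Lambda$, then
$$I_t-I_{t-1}+D_t\le\frac{2\lambda^2I_{t-1}}{n-R}+\frac{4\log n}n\sqrt{\Lambda I_t}+\frac2{n^2}.\tag{7}$$
Here $D_t\ge0$ is the sum of four expected divergences $\mathbb E\,\mathsf{KL}(\pi^X(\cdot)\|\pi'(\cdot))$. They compare the laws of $\sigma_K$, of $\sigma_i$ given $\sigma_K$, of $\sigma_j$ given $\sigma_K$, and of $\sigma_O$ given $\sigma_{O^c}$.

*Proof.* **Step 1: Decomposition.** Put
$$\iota=\log\frac{\pi(\sigma_i,\sigma_j\mid\sigma_K)}{\pi(\sigma_i\mid\sigma_K)\,\pi(\sigma_j\mid\sigma_K)},$$
and define $\iota'$ in the same way from $\pi'$. Then
$$\log\frac{\pi'(\sigma)}{\pi(\sigma)}=\log\frac{\pi'(\sigma_K)}{\pi(\sigma_K)}+\sum_{v\in\{i,j\}}\log\frac{\pi'(\sigma_v\mid\sigma_K)}{\pi(\sigma_v\mid\sigma_K)}+\log\frac{\pi'(\sigma_O\mid\sigma_{O^c})}{\pi(\sigma_O\mid\sigma_{O^c})}+\iota'-\iota .$$
In each of the four ratios, multiply and divide by the corresponding probability under $\pi^X$. Note that $\pi^X(\sigma_O\mid\sigma_{O^c})=\pi(\sigma_O\mid\sigma_{O^c})$, and that $\mathbb E\iota=J_{t-1}\geq 0$ by Lemma A.1. Taking expectations gives
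$$I_t-I_{t-1}+D_t=I(y;\sigma_K\mid S)+I(y;\sigma_i\mid S,\sigma_K)+I(y;\sigma_j\mid S,\sigma_K)+\mathbb E\iota'-J_{t-1}.\tag{8}$$

**Step 2: Information about individual labels.** The first two terms on the right of (8) sum to at most
$$I(y;S,\sigma_K,\sigma_i)=\mathbb E\,\varphi\big(\lambda\,\mathbb E[\sigma_j\mid S,\sigma_K,\sigma_i]\big)\le\lambda^2\,\mathbb E\,u_{t-1}(k+1)\le\frac{\lambda^2I_{t-1}}{n-R},\tag{9}$$
by (1) and Lemma A.1. The third term obeys the same bound, with $i$ and $j$ exchanged.

**Step 3: The correlation is not retained.** Under $Q$ we have $\mathbb E_Q\iota'=J_t$ and $\mathbb E_Qe^{-\iota'}\le1$. Hence $\mathbb E_Q[\iota'-1+e^{-\iota'}]\le J_t$. The function $s-1+e^{-s}$ is nonnegative, and it is at least $s^2/(2+s)$ for $s\ge0$. Put $b=4\log n$ and $F=\min\{(\iota')^+,b\}$. Then $\mathbb E_QF^2\le(2+b)J_t$, and (5) and (6) give
$$\mathbb EF\le\frac{4\log n}n\sqrt{\Lambda I_t}.$$
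Also $e^{\iota'}\le1/\pi'(\sigma_i\mid\sigma_K)$, so $\mathbb E_Qe^{\iota'}\le2$. Therefore $\mathbb E(\iota'-b)^+\le n^2\cdot2e^{-b}=2/n^2$. Substituting these bounds into (8) proves (7). ∎

### C. Proof of Theorem IV.6

Fix $\sigma$ and a reference observation $x_0$. For each pair $e$, privacy of $S_t$ with respect to $X_t$ gives
$$\Pr(\hat e=e\mid\sigma,(i_t,j_t)=e)\le e^\epsilon\Pr(\hat e=e\mid\sigma,X_t=x_0)+\delta .$$
Averaging over $e$ and $\sigma$ proves (3) with $\Lambda=e^\epsilon+n^2\delta$.

The middle term on the right of (7) is at most $I_t/(n\log n)+4\Lambda(\log^3n)/n$. Hence
$$I_t\le\vartheta I_{t-1}+\frac{6\Lambda\log^3n}n,\qquad\text{where}\quad 1+\frac{2\lambda^2}n\le\vartheta\le1+\frac{2\lambda^2}n+\frac{C}{n\log n}.$$
It follows that $I_t\le\vartheta^t(I_0+3\lambda^{-2}\Lambda\log^3n)$. For $t\le\lambda^{-2}n\log n$ we have $\vartheta^t\le Ce^{2\lambda^2t/n}$. For larger $t$ the claim follows from $I_t\le n$. ∎

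## Appendix B. Proofs of the Converse Results

### A. Proof of Theorem IV.2

We have $I_0=n\varphi(n^{-\beta})\le n^{1-2\beta}$. Fix $0<a_1<\alpha_c/\lambda^2$ and put $T_1=\lfloor\frac{a_1}2n\log n\rfloor$. By Theorem IV.6 there is $\xi>0$ such that
$$\Lambda\le n^{1-\xi}\qquad\text{and}\qquad I_t\le n^{1-\xi}\quad\text{for all }t\le T_1.\tag{10}$$
For an estimator computed from $S_{T_1}$, we have $\mathbb E[\langle\hat\sigma,\sigma\rangle^2\mid S_{T_1}]\le n+n\|M\|_F$, where $M$ is formed from the posterior. Lemma A.2 gives
$$\mathbb E\rho(\hat\sigma)^2\le(8I_{T_1}+9)/n.\tag{11}$$
Taking $a_1=a$ proves part 1.

Part 2 needs more, since a state with $o(n)$ information could hold parity checks that correct the last few errors. To exclude this, we bound
$$G_t=\sum_vI(\sigma_v;S_t\mid\sigma_{-v}),$$
where $\sigma_{-v}$ denotes all labels except $\sigma_v$. Note that $G_0=I_0$.

**Step 1: The posterior moves slowly.** We claim that
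$$\mathbb E^\circ\,\mathsf{TV}(\pi,\pi')\le C\Big(\sqrt{I_{t-1}/n}+\sqrt{D_t}+\sqrt{\Lambda J_t}\Big).\tag{12}$$
Couple $\sigma_K$, then $(\sigma_i,\sigma_j)$, then $\sigma_O$. This bounds $\mathsf{TV}(\pi,\pi')$ by the sum of three conditional distances, averaged over $\sigma\sim\pi$. Passing from $\mathbb E^\circ$ to $\mathbb E$ costs a factor of at most $1/(1-\lambda)$. We bound each distance by the triangle and Pinsker inequalities.

* For $\sigma_K$, pass through $\pi^X$. The two expected divergences are bounded by (9) and by $D_t$.
* For $(\sigma_i,\sigma_j)$ given $\sigma_K$, first replace each law by the product of its marginals. This costs at most $\sqrt{J_{t-1}}\le\sqrt{I_{t-1}/n}$ for $\pi$, and at most $\sqrt{\Lambda J_t}$ for $\pi'$ by (6). Then compare the marginals through $\pi^X$, again using (9) and $D_t$.
* For $\sigma_O$ given $\sigma_{O^c}$, the laws $\pi$ and $\pi^X$ agree, so the cost is at most $\sqrt{D_t}$.

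This proves (12). Summing (7) and using (10) gives $\sum_{t\le T_1}D_t\le n^{1-\xi+o(1)}$. By (5), (10), (12) and Cauchy–Schwarz,
$$\sum_{t\le T_1}\mathbb E^\circ\,\mathsf{TV}(\pi,\pi')\le n^{1-\xi/2+o(1)}.\tag{13}$$

**Step 2: Most labels remain uncertain given all the others.** We have
$$G_t-G_{t-1}=\mathbb E\sum_v\log\frac{\pi'(\sigma_v\mid\sigma_{-v})}{\pi(\sigma_v\mid\sigma_{-v})}.$$
For $v\notin\{i,j\}$, the law of $\sigma_v$ given $(S,X,S',\sigma_{-v})$ is $\pi(\cdot\mid\sigma_{-v})$. These terms therefore have nonpositive conditional expectation.

For $v=i$, let $w=\mathbb E_{\pi'}[\sigma_i\mid\sigma_{-i}]$. Use $\log x\le x-1$, pass to the resampled law, and sum over $\sigma_i$. This bounds the expected term by $\lambda\,\mathbb E^\circ[y\,\mathbb E_\pi(\sigma_jw)]$. Since $\mathbb E_{\pi'}(\sigma_jw)=\mathbb E_{\pi'}(\sigma_i\sigma_j)$,
$$|\mathbb E_\pi(\sigma_jw)-\mathbb E_\pi(\sigma_i\sigma_j)|\le4\,\mathsf{TV}(\pi,\pi').$$
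Moreover $\mathbb E^\circ[y\,\mathbb E_\pi(\sigma_i\sigma_j)]=0$, because under the resampled law $y$ is uniform and independent of $(S,i,j)$. The case $v=j$ is the same. Hence $G_t-G_{t-1}\le8\,\mathbb E^\circ\mathsf{TV}(\pi,\pi')$, and (13) gives $G_{T_1}=o(n)$.

Let $\bar\pi$ be the posterior given $S_{T_1}$, and let $\sigma^{(v)}$ be $\sigma$ with label $v$ flipped. Call $v$ *uncertain* if $\bar\pi(\sigma^{(v)})\ge\bar\pi(\sigma)/2$. Every other node has $|\mathbb E_{\bar\pi}[\sigma_v\mid\sigma_{-v}]|>1/3$. By (1), the expected number of such nodes is at most $18G_{T_1}=o(n)$.

**Step 3: The later edges do not suffice.** Choose $a_1$ as above and $a_2\in(0,1/\kappa)$ with $a<a_1+a_2$. Give the estimator $S_{T_1}$ and the next $\mathrm{Poi}(\frac{a_2}2n\log n)$ raw observations. With probability $1-o(1)$, this includes everything the algorithm reads after $T_1$.

Condition on $(\sigma,S_{T_1})$. With probability $1-o(1)$ we can fix a set $\mathcal V$ of $\lfloor n/\log^2n\rfloor$ uncertain nodes. The expected number of new edges inside $\mathcal V$ is $o(|\mathcal V|)$. So with probability $1-o(1)$, at least half of $\mathcal V$ meets no such edge.

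For $v\in\mathcal V$, count the edges from $v$ to $\mathcal V^c$ that agree with $\sigma$, and those that disagree. All these counts are independent of one another and of the edges inside $\mathcal V$. They are Poisson with means $\mu(1-\zeta)$ and $\mu\zeta$, where $\mu=(1-o(1))a_2\log n$. By Stirling's formula, both counts at $v$ equal $\lfloor\mu\sqrt{\zeta(1-\zeta)}\rfloor$ with probability $e^{-\mu\kappa-O(\log\mu)}=n^{-a_2\kappa+o(1)}$.

Since $a_2\kappa<1$, the number of uncertain nodes whose new edges are tied tends to infinity in probability. Flipping any one of them leaves the likelihood of the new edges unchanged, and so retains at least half of the posterior mass of $\sigma$. The final posterior mass of $\sigma$ therefore tends to zero in probability.

For any estimator and any $\theta>0$, the probability that $\hat\sigma=\sigma$ is at most $\theta$ plus the probability that this mass exceeds $\theta$. Applying this to $\hat\sigma$ and $-\hat\sigma$ proves part 2. ∎

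### B. Proof of the Converse in Theorem IV.3

Theorem IV.2 rules out $a<\lambda^{-2}$, which suffices when $\epsilon>1$. For $\epsilon\le1$ it remains to rule out $a<1/(5\lambda\epsilon)$, because the larger of these two bounds is at least $a_0/6$.

Let $M'$ be the matrix of Lemma A.2 for $\pi'$. Apply $\log x\le x-1$ in (4) and pass to the resampled law. This gives
$$I_t-I_{t-1}\le\lambda\,\mathbb E^\circ[yM'_{ij}].$$
Given $\sigma$, the densities of $S'$ under the different values of $X$ lie within a factor $e^\epsilon$ of one another. The densities for $(i,j,+1)$ and $(i,j,-1)$ therefore differ by at most $e^\epsilon-1$ times the true density of $S'$ given $\sigma$. By Cauchy–Schwarz and Lemma A.2,
$$I_t-I_{t-1}\le\frac{\lambda(e^\epsilon-1)}{2n(n-1)}\sum_{v\ne v'}\mathbb E|M'_{vv'}|\le\frac{9\lambda\epsilon}n(I_t+1).$$
Since $I_0=0$, the final information is at most $n^{4.5\lambda\epsilon a+o(1)}=o(n)$. The bound (11), applied at the final time, completes the proof. ∎

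### C. Proof of Theorem IV.4, Part 2

Fix $\xi\in(0,1)$ and put $\ell=\min\{n,\log\gamma\}$. Define
$$T_1=\Big\lfloor\frac{(1-\xi)n}{4\lambda^2}\log(n\ell)\Big\rfloor,\qquad T_2=\Big\lfloor\frac{(1-\xi)\log\gamma}{\varphi(\lambda)}\Big\rfloor\mathbb 1\{\log\gamma>n\},\qquad T=T_1+T_2 .$$
Then $T=(1-\xi-o(1))\,d(n,\gamma)$, and $T<\gamma$.

**Step 1: Choice of the change-point.** As in [22], there is $\nu$ with $\Pr_\infty(\tau\ge\nu)>0$ and
$${\Pr}_\infty(\tau<\nu+T\mid\tau\ge\nu)\le T/\gamma.\tag{14}$$
Otherwise, summing over blocks of length $T$ would give $\mathbb E_\infty\tau<\gamma$.

Condition on $\{\tau\ge\nu\}$ and renumber time so that $\nu=1$. This event is recorded in the state, and its probability does not depend on later observations. The conditioned states therefore remain $\epsilon$-private with respect to those observations. Let $P$ be the post-change law with $\sigma$ uniform, and let $P_\infty$ be the no-change law. Under $P$ we have $I_0=0$ and leakage at most $e^\epsilon$.

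**Step 2: Freezing unusually informative states.** Put $\Gamma=(n\ell)^{1/2-\xi/4}$. Define a process $\tilde S_t$ recursively in $t$. It equals $(S_t,t)$ up to and including the first time at which the $P$-posterior of $\sigma$ given $\tilde S_t$ has divergence greater than $\Gamma$ from uniform. From then on it is *frozen* at that value. We use the same transition rules under $P_\infty$.

If the process froze before time $t$, it is independent of the pair observed at time $t$. Otherwise it equals $(S_t,t)$. Adding the two guessing probabilities shows that its leakage is at most $e^\epsilon+1=n^{o(1)}$. Theorem IV.6 gives
$$I(\sigma;\tilde S_{T_1})\le n^{o(1)}(n\ell)^{(1-\xi)/2}=o(\Gamma).\tag{15}$$
A frozen state keeps its posterior. By Markov's inequality, the process freezes by time $T_1$ with $P$-probability $o(1)$.

Given an unfrozen state, the next observation has divergence from $U$ equal to
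$$\frac1{n(n-1)}\sum_{v\ne v'}\varphi(\lambda M_{vv'})\le\frac{C\Gamma^2}{n^2},$$
by (1) and Lemma A.2. A frozen state ignores the next observation. The chain rule and data processing now give
$$\mathsf{KL}\big(P(\tilde S_{T_1})\,\|\,P_\infty(\tilde S_{T_1})\big)\le CT_1\Gamma^2/n^2=o(\ell).\tag{16}$$

**Step 3: Change of measure.** If $\log\gamma\le n$, put $Z=\tilde S_{T_1}$. Otherwise put $Z=(\sigma,\tilde S_{T_1})$, where under $P_\infty$ the labels are uniform and independent of everything else. By (15) and (16), the divergence between the two laws of $Z$ is $o(\log\gamma)$ in both cases.

Let $\mathcal L$ be the log-likelihood ratio of $(Z,X_{T_1+1},\dots,X_T)$. The positive part of the contribution of $Z$ has $P$-mean at most its divergence plus one. The remainder is a sum of $T_2$ bounded i.i.d. terms with mean $\varphi(\lambda)$. Hence $P(\mathcal L>\theta\log\gamma)\to0$, where $\theta=1/4$ in the first case and $\theta=1-\xi/2$ in the second.

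Let $E$ be the event that no freezing occurs by $T_1$ and that $\tau\le T$. It is determined by $(Z,X_{T_1+1},\dots,X_T)$ and independent randomness. By (14),
$$P(E)\le o(1)+\gamma^\theta\,T/\gamma=o(1),$$
where the first case uses $\gamma\ge n^2$. Thus $P(\tau\le T)\to0$, and $\mathsf{WADD}(\tau)\ge(1-o(1))T$. Letting $\xi\downarrow0$ completes the proof. ∎

## Appendix C. Proofs of the Achievability Results

A larger budget can always be reduced, so we treat $\epsilon$ as a constant in this appendix.

### A. Proof of Lemma III.1

Let the two streams differ at time $t_0$, and let the intrusion occur at time $t$. Condition on the history before the block containing $t_0$. This history has the same law for both streams, and it fixes the block.

Suppose that $t\ge t_0$ and the block has not been released by time $t$. Then the accumulator at time $t$ is a Laplace mechanism through its initial noise, and the rest of the view is a post-processing of it.

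In every other case, condition also on the initial noise. The release is then a Laplace mechanism through its final noise. The view is a post-processing of the release and of the conditioned quantities. ∎

### B. Analysis of One Epoch

**Lemma C.1.** In each of the two cases below, there are constants $g\ge2$, $\rho_0>0$, $C$ and a function $f$ with the following property. For all $\sigma$ and $x$, the vector $x'=\mathsf{Epoch}(x)$ computed under $P_\sigma$ satisfies
$$\mathbb E\big(\rho(x')-f(\rho(x))\big)^2\le C/n,\qquad\text{and}\qquad|f(\rho)|\ge2g|\rho|\ \text{ for }|\rho|\le\rho_0.\tag{17}$$

(a) $\epsilon\ge C_\eta\epsilon_\zeta$. Here $q,L,B,g$ and $C_\eta\ge4$ can be chosen to depend only on $\eta$, with $qL\le2(1+\eta)\log g$.

(b) $\epsilon>0$ is arbitrary. Here $L=B=1$, $g=2$, and $q$ is a universal multiple of $1+\lambda/\epsilon$.

*Proof.* **Step 1: A deterministic recursion.** Let $s=4\lambda B/\epsilon$, and let $N$ be a sum of two independent $\mathrm{Lap}(s)$ variables. For a law $\mu$ on $[-B,B]$, let $\Phi(\mu)$ be the law of
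$$\mathrm{clip}_B\Big(W^{(0)}+\lambda\sum_{k=1}^{Y}\chi_kW^{(k)}+N\Big).\tag{18}$$
Here $Y\sim\mathrm{Poi}(q/\lambda^2)$, the $W^{(k)}$ have law $\mu$, the $\chi_k$ are signs with mean $\lambda$, and all variables are independent. By coupling, $\Phi$ is $(1+q/\lambda)$-Lipschitz in the Wasserstein distance $\mathcal W_1$.

Let $\mu$ and $\mu'$ be the empirical laws of $(\sigma_vz_v)_v$ before and after one update, and condition on the vector before the update. The number of edges at a node is within $O(1/n)$ of $Y$ in total variation. Each neighbor is within $1/n$ of uniform on $[n]$. At every point, the distribution function of $\mu'$ therefore has mean within $O(1/n)$ of that of $\Phi(\mu)$.

Its variance is $O(1/n)$ by the Efron–Stein inequality, because replacing an edge affects at most four coordinates and replacing a noise variable affects one. Since $\mathcal W_1$ is the $L^1$ distance between distribution functions, $\mathbb E\,\mathcal W_1(\mu',\Phi(\mu))^2\le C/n$.

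The initial empirical law is the law $\mu_\rho$ on $\{\pm1\}$ with mean $\rho=\rho(x)$. Define $f(\rho)=\int\psi\,d\Phi^L(\mu_\rho)$. Iterating $L$ times, and adding the variance of at most $1/n$ from the final rounding, gives the first claim in (17).

**Step 2: The derivative at zero.** Unroll (18) into a random tree of depth $L$. Its leaves $u$ carry independent signs $w_u$ with mean $\rho$. Call the root value $W_L$. Given the tree, $\mathbb E\psi(W_L)$ is a bounded multilinear function of the leaf means. The number of leaves has a finite second moment, so $f''$ is bounded. Also $f$ is odd, and
$$f'(0)=\mathbb E_{\rho=0}\Big[\psi(W_L)\sum_uw_u\Big].$$

Multiply each leaf sign and each noise variable by the product of the marks $\chi$ on its path to the root. Call the new leaf signs $\omega_u$. Since clipping is odd, $W_L$ is computed from the new variables by (18) with all marks equal to one. At $\rho=0$, the new variables are independent of the marks given the tree.

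Let $h(u)$ be the number of marks on the path to $u$. Given the tree and the new variables, $w_u$ has mean $\lambda^{h(u)}\omega_u$. Therefore
$$f'(0)=\mathbb E[\psi(W_L)V_L],\qquad V_L=\sum_u\lambda^{h(u)}\omega_u.\tag{19}$$
The variable $V_L$ obeys the same recursion as $W_L$, without noise or clipping. The compound Poisson moment formulas give $\mathbb EV_l^2=(1+q)^l$ and
$$\mathbb EV_{l+1}^4=(1+q\lambda^2)\,\mathbb EV_l^4+(6q+3q^2)(\mathbb EV_l^2)^2 .$$
By induction, $\mathbb EV_l^4\le6(\mathbb EV_l^2)^2$. Since $f''$ is bounded, it now suffices to prove $f'(0)\ge3g$.

**Step 3: Case (a).** Put $A=(1+q)^{L/2}$ and $g=A/24$. Choose $q$ with $\log(1+q)>q/(1+\eta)$. Then choose $L$ so large that $g\ge2$ and $qL\le2(1+\eta)\log g$. Hölder's inequality gives $\mathbb E|V_L|\ge A/\sqrt6$, and so
$$\mathbb E[\psi(V_L)V_L]\ge\frac A{2\sqrt6}-\frac18 .$$

Let $e_l=\|W_l-V_l\|_2$. These differences are centered, clipping is a contraction, and $|\mathrm{clip}_B(v)-v|\le v^2/B$. Hence $e_0=0$ and
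$$e_{l+1}\le\sqrt{1+q}\,e_l+2s+\sqrt6A^2/B .$$
Thus $e_L\le LA(2s+\sqrt6A^2/B)$. This is at most $1/10$ when $B$ is large and $s$ is small, both in terms of $\eta$ only. Since $s\le2B\epsilon_\zeta/\epsilon$, a large $C_\eta$ makes $s$ small enough. As $\psi$ is $\frac12$-Lipschitz and $A\ge48$, (19) gives
$$f'(0)\ge\frac A{2\sqrt6}-\frac18-\frac A{20}\ge\frac A8=3g .$$

**Step 4: Case (b).** Now $f'(0)=\mathbb E[V_1\bar\psi(V_1)]$, where $\bar\psi(v)=\mathbb E\psi(v+N)$ is odd and nondecreasing. The density of $N$ at $x$ is $(1+|x|/s)e^{-|x|/s}/(4s)$. So for a universal $c_1>0$,
$$\bar\psi'(v)=\tfrac12\Pr(|v+N|<1)\ge\frac{c_1}{1+s}\qquad\text{for }0\le v\le\frac{1+s}2 .$$
The Paley–Zygmund inequality gives $\Pr(|V_1|\ge\sqrt q/2)\ge3/32$. Hence $f'(0)\ge c_2\min\{\sqrt q,\ q/(1+s)\}$ for a universal $c_2>0$. This exceeds $6$ when $q$ is a large enough universal multiple of $1+\lambda/\epsilon$. ∎

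### C. Analysis of the Other Subroutines

Under $P_\sigma$, $\mathsf{Score}(x,m)$ has mean $\lambda\rho(x)^2+O(1/n)$ and variance $O(1/m)$.

Under $U$, its summands are uniform signs. Suppose $\epsilon\ge4\epsilon_\zeta$ and $0<u\le\lambda$, and apply the Chernoff bound with parameter $\theta=\operatorname{artanh}u\le\epsilon/8$. The two noise variables contribute a factor $(1-4\theta^2/\epsilon^2)^{-2}\le2$, so
$${\Pr}_U\big(\mathsf{Score}(x,m)\ge u\big)\le2e^{-m\varphi(u)}.\tag{20}$$

**Lemma C.2 (Search).** Let $\rho_*\le\rho_0$ with $m_0\rho_*^4\to\infty$. Under $P_\sigma$, with probability $1-o(1)$ uniformly in $\sigma$ and $x$, $\mathsf{Search}(x,\rho_*)$ returns within
$$\frac{qLn}{2\lambda^2\log g}\,\log^+\frac{\rho_*}{\max\{|\rho(x)|,n^{-1/2}\}}+o(n\log n)\tag{21}$$
observations. If $\rho_*=\rho_0$, the returned vector has $|\rho|\ge\rho_0/2$ with probability $1-o(1)$. In case (a) of Lemma C.1, the coefficient of the logarithm in (21) is at most $(1+\eta)n/\lambda^2$.

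*Proof.* Fix $H\ge1$. The signs drawn at the end of an epoch are conditionally independent, with variances at least $3/4$. By the Berry–Esseen theorem, an epoch yields $|\rho|\ge H/\sqrt n$ with probability at least some $p_H>0$, whatever its input. This level is therefore reached within $\lceil\sqrt{\log n}\rceil$ epochs with probability $1-o(1)$.

From an overlap with $|\rho|\le\rho_0$, the next epoch multiplies $|\rho|$ by at least $g$, except with probability $C/(n\rho^2)$. This follows from (17) and Chebyshev's inequality. Starting from $|\rho|\ge H/\sqrt n$, these failure probabilities sum geometrically to $O(H^{-2})$. Since $H$ is arbitrary, with probability $1-o(1)$ the search either returns or reaches $|\rho|\ge\rho_*$ within
$$\frac1{\log g}\log^+\frac{\rho_*}{\max\{|\rho(x)|,n^{-1/2}\}}+o(\log n)$$
epochs. Each iteration uses $(1+o(1))qLn/(2\lambda^2)$ observations.

By Chebyshev's inequality, a vector with $|\rho|\ge\rho_*$ fails the score test with probability $O(1/(m_0\rho_*^4))=o(1)$. If $\rho_*=\rho_0$, a vector with $|\rho|<\rho_0/2$ passes with probability $O(1/m_0)$. A union bound over $O(\log n)$ iterations completes the proof. ∎

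**Lemma C.3 (Boost).** Under $P_\sigma$:

1. if $|\rho(x)|$ is bounded away from zero, then $\mathsf{Boost}(x,m_1)$ has $|\rho|=1-o(1)$ with probability $1-o(1)$;
2. if $|\rho(x)|=1-o(1)$, $\epsilon\ge4\epsilon_\zeta$ and $m\ge\frac{a_2}2n\log n$ for a constant $a_2>1/\kappa$, then $\mathsf{Boost}(x,m)=\pm\sigma$ with probability $1-o(1)$.

*Proof.* By symmetry assume $\rho=\rho(x)>0$. Let $Z=\mathsf{Vote}(x,m)$. With probability $2/n$, an observation adds to $\sigma_vZ_v$ a sign with mean at least $\lambda(\rho-2/n)$. Otherwise it adds zero. For $0<\theta\le\epsilon/8$, the Chernoff bound gives
$$\Pr(\sigma_vZ_v\le0)\le2\exp\Big(-\frac{2m}n\big[1+\lambda(\rho-2/n)\sinh\theta-\cosh\theta\big]\Big).$$
For part 1, a small constant $\theta$ keeps the bracket bounded away from zero. Since $m_1/n\to\infty$, Markov's inequality applies to the fraction of errors.

For part 2, take $\theta=\operatorname{artanh}\lambda=\epsilon_\zeta/2$. The bracket is then $\kappa-o(1)$, and a union bound over $v$ applies. ∎

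### D. Proofs of Theorem IV.1 and of Achievability in Theorem IV.3

If $\beta<1/2$, then $|\rho(\sigma^{\rm pre})|\ge n^{-\beta}/2$ with probability $1-o(1)$. So for every $\beta$, the logarithm in (21) is at most $\frac\alpha2\log n+O(1)$ with probability $1-o(1)$.

In case (a) of Lemma C.1, the search therefore uses at most $\frac{(1+\eta)\alpha}{2\lambda^2}n\log n+o(n\log n)$ observations. Since $m_1=o(n\log n)$, Lemma C.3 proves both claims of Theorem IV.1.

In case (b), the coefficient in (21) is a universal multiple of $na_0$. Part 1 of Lemma C.3 then proves the achievability claim of Theorem IV.3. ∎

### E. Proof of Theorem IV.4, Part 1

*Average run length.* Suppose $\log\gamma\le n/\log^2n$. Then $\rho_*\to0$. By (1) and (20), each score test raises a false alarm with conditional probability at most $2e^{-m_0\lambda^2\rho_*^4/8}=1/\gamma$.

For larger $\gamma$, each execution of step 2 passes all its checks with conditional probability at most $2^r\gamma^{-1-\eta}\le1/\gamma$. In both cases the expected number of attempts is at least $\gamma$, so $\mathbb E_\infty\tau\ge\gamma$.

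*Delay.* We find $T^*$ such that, from every state and for every $\sigma$, the alarm comes within $T^*$ post-change observations with probability $1-o(1)$, uniformly. Applying this to successive intervals of length $T^*$ gives $\mathsf{WADD}(\tau)\le(1+o(1))T^*$.

Suppose $\log\gamma\le n/\log^2n$. The iteration in progress ends within $O(n)$ observations. We have $m_0\rho_*^4\to\infty$ and $\log(\rho_*\sqrt n)=\frac14\log(n\log\gamma)+O(\log\log n)$. Lemma C.2 gives $T^*=(1+\eta+o(1))\,d(n,\gamma)$.

For larger $\gamma$, put $\rho_1=\min\{\rho_0/2,\sqrt{\lambda'/(2\lambda)}\}$. A check run entirely on post-change data rejects a vector with $|\rho|<\rho_1$ with probability $1-o(1)$. So within $2m_2+o(n\log n)$ observations, with probability $1-o(1)$, one of three things happens:

* the alarm is raised;
* an iteration of $\mathsf{Search}$ begins;
* a $\mathsf{Boost}$ begins with $|\rho|\ge\rho_1$.

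By Lemma C.2, the second case leads to the third within $(1+\eta+o(1))\frac{n\log n}{2\lambda^2}$ observations, with probability $1-o(1)$. In the third case, Lemma C.3 and Chebyshev's inequality show that all remaining checks pass with probability $1-o(1)$. We may therefore take
$$T^*=(1+\eta+o(1))\frac{n\log n}{2\lambda^2}+(r+2)m_2\le\big((1+\eta)^4+o(1)\big)\,d(n,\gamma).$$
The last step uses $\log(n\min\{n,\log\gamma\})=(2-o(1))\log n$ in this range of $\gamma$. ∎

### F. Proof of Theorem IV.5

The converse is Theorem IV.2 applied at $\nu=1$.

For achievability, fix $a'\in(a_{\rm exact},a)$ and put $T'=\lfloor\frac{a'}2n\log n\rfloor$. Compute $\mathsf{Score}(\sigma^{\rm pre},m_1)$ on successive blocks until a score falls below $\lambda/2$. Call that time the trigger. Then run Algorithm 1 on the next $T'$ observations, raise the alarm, and output its estimate. Lemma III.1 gives privacy.

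By Hoeffding's inequality and the Laplace tail bound, a pre-change block triggers with probability $e^{-\Omega(m_1)}\le e^{-n}$, independently of earlier blocks. Hence $\mathbb E_\infty\tau\ge\gamma$. The event $\{\tau\ge\nu\}$ says that no trigger occurred before $\nu-T'$. Given this event, a trigger before $\nu$ has probability at most $T'e^{-n}=o(1)$, uniformly in $\nu$.

Since $\beta>0$, we have $\rho(\sigma^{\rm pre})\to0$ in probability. The first block consisting entirely of post-change data therefore triggers with probability $1-o(1)$, unless an earlier block already has. Algorithm 1 then runs on fresh post-change data, and it succeeds by Theorem IV.1 with $\eta$ small. The delay is at most $2m_1+T'<\frac a2n\log n$. ∎
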